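# The Extension Complexity of the Quadratic Linear Ordering Polytope and of All Quadratic Lifts of 0/1 Sets, up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every linear extended formulation of the quadratic linear ordering polytope has at least $n!/n^{O(1)}$ inequalities. Listing all permutations is therefore optimal up to a polynomial factor. This follows from a general theorem: if $V$ is any set of $N\ge2$ points in a Euclidean space, and $\Delta$ is the ratio of its largest to its smallest distance, then $\operatorname{conv}\{(v,vv^{\mathsf T}):v\in V\}$ has extension complexity at least $N/(2\Delta\log_2N)^{O(1)}$. For every $V\subseteq\{0,1\}^d$, this is tight up to a factor polynomial in $d$. The bound extends to all polyhedral relaxations that imply the basic semidefinite constraint and, with exponent $O(k)$, to formulations with semidefinite blocks of order at most $k$. If only products of ordering variables with a common index are kept, the extension complexity is $2^n$ up to a polynomial factor. For the linear ordering polytope, it is $2^{n-o(n)}$.

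## 1 Introduction

An instance of the quadratic linear ordering problem (QLOP) assigns a profit to each statement "$i$ precedes $j$" and to each conjunction of two such statements. A most profitable ordering of $[n]:=\{1,\dots,n\}$ is sought. Formally, let $\Pi_n$ be the set of permutations of $[n]$. For $i<j$, let $x_{ij}(\pi)=1$ if $\pi(i)<\pi(j)$, and $x_{ij}(\pi)=0$ otherwise. The task is to maximize a polynomial of degree two in $x(\pi)$ over $\Pi_n$. Crossing minimization in layered drawings, single-row facility layout and cutwidth are among its applications [3, 18].

Buchheim, Wiegele and Zheng [3] linearized the products and used the resulting polytope $P^n_{\mathrm{QLO}}$ in algorithms based on linear and on semidefinite programming. Mallach [18] determined which odd-cycle inequalities define facets of it. He also gave an extended formulation for the products whose factors share an index, while those with four distinct indices keep their standard linearization. Two questions remain. How small can an exact linear description of $P^n_{\mathrm{QLO}}$ be if arbitrary auxiliary variables are allowed? And how small can a linear relaxation be that merely implies the basic semidefinite constraint?

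We show that the answer to both questions is $n!$, up to a factor polynomial in $n$. The proof uses only that the feasible solutions are well separated relative to their diameter. It therefore applies to every set of 0/1 vectors: once all pairwise products are introduced, the extension complexity equals the number of feasible solutions, up to a factor polynomial in the number of variables (Theorem 3 and Corollary 4). No symmetry, product structure or genericity is assumed.

The same theorem also settles the growth rate for the two natural projections of $P^n_{\mathrm{QLO}}$, and shows that the factorial growth is caused by the products with four distinct indices.

| Products kept | Bound obtained from [11] | Lower bound proved here | Upper bound |
|---|---|---|---|
| none | $1.5^{\lfloor n/2\rfloor}$ | $2^{n-O(\sqrt{n\log n})}$ | $n2^{n-1}$ |
| those with a shared index | $1.5^{n-1}$ | $2^n/n^{O(1)}$ | $n2^{n-1}$ |
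| all | $1.5^{n-1}$ | $n!/n^{O(1)}$ | $n!$ |

Sect. 2 contains the definitions and the earlier work. Sect. 3 proves an estimate on random projections of finite point sets, from which Sect. 4 derives the general lower bound. The ordering polytopes are treated in Sect. 5, and Sect. 6 concludes.

## 2 Preparations and Review of Known Bounds

An *extended formulation* of size $r\ge1$ of a polyhedron $P$ is a polyhedron given by $r$ inequalities and any number of equations, together with an affine map onto $P$. The least size is the *extension complexity* $\operatorname{xc}(P)$. It does not increase when passing to a face or an affine image, and it is at most the number of vertices if $P$ is a polytope.

The *quadratic lift* of a finite set $V\subset\mathbb R^d$ is

$$Q(V):=\operatorname{conv}\{(v,vv^{\mathsf T}):v\in V\}.$$

We write $(x,X)$, with $X$ symmetric, for the coordinates of its ambient space. The *spread* of $V$ is the ratio of the largest to the smallest Euclidean distance between two distinct points of $V$. Up to repeated coordinates, $Q(\{0,1\}^d)$ is the Boolean quadric polytope $P^d_{\mathrm{BQP}}$, and

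$$P^n_{\mathrm{QLO}}=Q(\{x(\pi):\pi\in\Pi_n\}).$$

As in [18], a product of two distinct ordering variables is an *$I_3$-variable* if its factors share an index, and an *$I_4$-variable* otherwise. Projecting out the $I_4$-variables gives a polytope $P^n_{\mathrm B}$, whose coordinates express betweenness relations. Projecting out all products gives the linear ordering polytope $P^n_{\mathrm{LO}}$.

For $a\in\mathbb R^d$ and $b\in\mathbb R$, the linearization of $(a^{\mathsf T}v-b)^2$ is

$$L_{a,b}(x,X):=a^{\mathsf T}Xa-2b\,a^{\mathsf T}x+b^2.$$

The *basic semidefinite constraint* $X\succeq xx^{\mathsf T}$ says that all these functions are nonnegative. We call a convex set $P\supseteq Q(V)$ a *$\rho$-accurate relaxation* if

$$L_{a,b}(x,X)\ge-\rho\max_{v\in V}(a^{\mathsf T}v-b)^2\quad\text{for all }(x,X)\in P\text{ and all }a,b. \tag{1}$$

Thus $Q(V)$ is $0$-accurate, and so is every relaxation that implies $X\succeq xx^{\mathsf T}$.

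Fiorini, Massar, Pokutta, Tiwary and de Wolf [8] used such squares to prove $\operatorname{xc}(P^d_{\mathrm{BQP}})=2^{\Omega(d)}$. The best published bound that we know is $1.5^d$, by Kaibel and Weltge [11]. Maksimenko showed that $P^d_{\mathrm{BQP}}$ is a face of $P^{2d}_{\mathrm{QLO}}$ [16] and of $P^{2d}_{\mathrm{LO}}$ [17]. The resulting range $1.5^{\lfloor n/2\rfloor}\le\operatorname{xc}(P^n_{\mathrm{LO}})\le n2^{n-1}$ appears in [4]. The other two entries $1.5^{n-1}$ in the table come from the projection used in Theorem 9.

Lower bounds for polyhedral approximations of semidefinite constraints are due to Braun, Fiorini, Pokutta and Steurer [2] and to Fawzi [6]. Fawzi and Parrilo [7] treated semidefinite blocks of fixed order. Kwan, Sauermann and Zhao [15] constructed particular polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. Kothari and Lin [14] and Pelleriti and Pokutta [19] recently proved nearly exponential and exponential bounds for constraint satisfaction problems. Their results cover unrestricted semidefinite formulations, which ours do not, but they do not determine the base of the exponential.

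Our proof uses Yannakakis' factorization argument [21] and the hyperplane separation method (see [20]). The computation in Lemma 1 is classical in the study of random projections [5]. Sections of sets by random hyperplanes were used for communication lower bounds by Klartag and Regev [13]. The new ingredient is Proposition 1.

We also use the Johnson–Lindenstrauss lemma [10] in the following form. There is an absolute constant $c_0$ such that, for any $N\ge2$ points in a Euclidean space, some linear map into a space of dimension at most $c_0\log_2N$ multiplies each of their distances by a factor in $[1,2]$.

## 3 An Analysis of Holes in Random Projections

An extended formulation writes every square $(a^{\mathsf T}v-b)^2$ as a nonnegative combination of fixed nonnegative functions on $V$. The functions used must nearly vanish close to the hyperplane $a^{\mathsf T}v=b$, and some of them must be substantial slightly further away. We show that a set of $m$ points behaves in this way for at most about a $1/m$ fraction of all directions $a$.

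Throughout this section, $T\ge1000$, and $V\subset\mathbb R^d$ is a set of $N\ge2$ points with

$$d\le T,\qquad N\le e^T,\qquad \|v\|\le T,\qquad \|v-v'\|\ge1\quad(v,v'\in V,\ v\ne v'). \tag{2}$$

We make no attempt to optimize exponents, and set

$$\sigma:=T^{-11},\qquad\varepsilon:=\sigma^2=T^{-22},\qquad\lambda:=\varepsilon T^{-7},\qquad\tau:=\varepsilon^6=T^{-132}.$$

Let $\varphi_t$ be the centered Gaussian density with standard deviation $t$, so that $\varphi_t\le1/t$. Matrices carry the Frobenius norm. A standard Gaussian vector $a\in\mathbb R^d$ has $\mathbb E\,e^{\|a\|^2/4}=2^{d/2}$, and hence

$$\Pr[\|a\|>T]\le2^{d/2}e^{-T^2/4}\le e^{-T}\le1/N. \tag{3}$$

Fix a nonempty set $W\subseteq V$. Put $m:=|W|$, and write $\langle f\rangle:=\frac1m\sum_{v\in W}f(v)$. We call $(a,b)$ a *hole* of $W$ if

$$\langle\varphi_\tau(a^{\mathsf T}v-b)\rangle\le\tau\qquad\text{and}\qquad\langle\varphi_\sigma(a^{\mathsf T}v-b)\rangle\ge\lambda. \tag{4}$$

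We first observe that a random projection of $W$ has little weight at high frequencies.

**Lemma 1.** *Let $u_v$, $v\in W$, be complex numbers or matrices of norm at most $U$. If $a$ is standard Gaussian and $|\theta|\ge T$, then*

$$\mathbb E\,\big\|\langle u_ve^{\mathrm i\theta a^{\mathsf T}v}\rangle\big\|^2\le2U^2/m.$$

*Proof.* Expand the square and use $\mathbb E\,e^{\mathrm i\theta a^{\mathsf T}(v-v')}=e^{-\theta^2\|v-v'\|^2/2}$. The terms with $v=v'$ contribute at most $U^2/m$. By (2), the others contribute at most $U^2e^{-T^2/2}\le U^2/m$. □

Let $\bar v:=(1,v)$ and $M_a(\theta):=\langle\bar v\bar v^{\mathsf T}e^{\mathrm i\theta a^{\mathsf T}v}\rangle$. We call $a$ *regular* if $\|a\|\le T$ and

$$Y(a):=\int_{|\theta|\ge T}\|M_a(\theta)\|\,e^{-\tau^2\theta^2/2}\,d\theta\le\tau.$$

Since $\|\bar v\bar v^{\mathsf T}\|\le2T^2$, Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E\,Y(a)^2\le(2\pi/\tau^2)\cdot8T^4/m$. Markov's inequality and (3) then yield

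$$\Pr[a\text{ is not regular}]\le52\,T^{532}/m. \tag{5}$$

In a regular direction, the projection of $W$ is close to a function with small derivatives. To state this, define the real kernel

$$\kappa(s):=\frac1{2\pi}\int_{-T}^Te^{\mathrm i\theta s}\,d\theta.$$

It satisfies $|\kappa^{(j)}|\le T^{j+1}$ for all $j\ge0$.

**Lemma 2.** *Let $a$ be regular, $b\in\mathbb R$, and $z(v):=a^{\mathsf T}v-b$. Let $q(v)=\bar v^{\mathsf T}H\bar v$, where $H$ is real, $\|H\|\le1$, and $|q|\le\beta\le1$ on $V$. Put $G(s):=\langle q\,\kappa(z+s)\rangle$. Then, for all $s\in\mathbb R$ and $t\ge\tau$,*

$$\Big|\langle q\,\varphi_t(z+s)\rangle-G(s)-\tfrac{t^2}2G''(s)\Big|\le\tau+\beta t^4T^5. \tag{6}$$

*In particular,*

$$\big|\langle q\,\varphi_\tau(z+s)\rangle-G(s)\big|\le2\tau. \tag{7}$$

*Proof.* By Fourier inversion,

$$\langle q\,\varphi_t(z+s)\rangle=\frac1{2\pi}\int_{\mathbb R}e^{-t^2\theta^2/2}\langle q\,e^{\mathrm i\theta(z+s)}\rangle\,d\theta.$$

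The average in the integrand has modulus at most $\min\{\beta,\|M_a(\theta)\|\}$. By regularity, the range $|\theta|\ge T$ contributes at most $\tau$ in modulus.

On $[-T,T]$, replace $e^{-t^2\theta^2/2}$ by $1-t^2\theta^2/2$. The two differ by at most $t^4\theta^4/8$, so this changes the value by at most $\beta t^4T^5$. What remains is $G(s)+\frac{t^2}2G''(s)$, which proves (6). For (7), take $t=\tau$ and use $|G''|\le T^3$. □

The next lemma shows that holes are rigid. If the affine functions of two holes differ by at most $\varepsilon$ on $V$, then they differ by much less than $\varepsilon$ on most points of $W$ near the first hyperplane.

**Lemma 3.** *Let $(a,b)$ and $(a',b')$ be holes of $W$ such that $a$ and $a'$ are regular, $\|a'-a\|\le\varepsilon/(2T)$, and $|b'-b|\le\varepsilon/2$. Put $z(v):=a^{\mathsf T}v-b$ and $\xi(v):=(a'-a)^{\mathsf T}v-(b'-b)$. Then*

$$\langle\xi^2\varphi_\sigma(z)\rangle\le2\varepsilon^4T^5.$$

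*Proof.* We have $|\xi|\le\varepsilon$ on $V$, and $\xi(v)=c^{\mathsf T}\bar v$ with $\|c\|\le1$. So Lemma 2 applies to $q=\xi^j$ with $\beta=\varepsilon^j$, for $j=0,1,2$. Let $G_j(s):=\langle\xi^j\kappa(z+s)\rangle$. From (7) and the first condition in (4), we get

$$|G_j(0)|\le3\tau\qquad(j=0,1,2). \tag{8}$$

We first bound $G_1'(0)$. Let $D$ be either of the functions $G_0\pm G_1$. Since $1\pm\xi\ge0$, (7) gives $D(s)\ge-4\tau$ for all $s$. Moreover, $D(0)\le6\tau$ and $|D''|\le2T^3$. Taylor's formula at the appropriate one of the points $s=\pm\sqrt\tau$ gives

$$-4\tau\le6\tau-\sqrt\tau\,|D'(0)|+\tau T^3.$$

Hence $|D'(0)|\le2\sqrt\tau\,T^3$ for both choices of $D$. As $\sqrt\tau=\varepsilon^3$, it follows that

$$|G_1'(0)|\le2\varepsilon^3T^3. \tag{9}$$

Now we use the second hole. Since $z(v)+\xi(v)=a'^{\mathsf T}v-b'$, applying (7) to $(a',b')$ with $q=1$ gives $\langle\kappa(z+\xi)\rangle\le3\tau$. Expanding $\kappa$ around $z(v)$ for each $v$ gives

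$$\langle\kappa(z+\xi)\rangle\ge G_0(0)+G_1'(0)+\tfrac12G_2''(0)-\tfrac16\varepsilon^3T^4.$$

Together with (8) and (9), this shows

$$\tfrac12G_2''(0)\le6\tau+2\varepsilon^3T^3+\tfrac16\varepsilon^3T^4\le\varepsilon^3T^4.$$

Finally, apply (6) with $q=\xi^2$, $t=\sigma$ and $s=0$. As $\sigma^2=\varepsilon$, we obtain

$$\langle\xi^2\varphi_\sigma(z)\rangle\le3\tau+\varepsilon^4T^4+\tau+\varepsilon^4T^5\le2\varepsilon^4T^5.\qquad\square$$

By rigidity, a small random change of the direction almost always destroys a hole. This forces holes to be rare.

**Proposition 1.** *Assume (2), let $\emptyset\ne W\subseteq V$, and let $a$ be standard Gaussian. The probability that $(a,b)$ is a hole of $W$ for some $b\in[-2T^2,2T^2]$ is at most $T^{533}/|W|$.*

*Proof.* Let $J$ be a closed interval of length at most $\varepsilon/2$. Let $A_J$ be the compact set of all regular $a$ such that $(a,b)$ is a hole for some $b\in J$. Put $\delta:=\varepsilon T^{-3}$ and $c:=\sqrt{1-\delta^2}$. Let $a':=ca+\delta\gamma$, where $\gamma$ is standard Gaussian and independent of $a$. We claim that

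$$\Pr_\gamma[a'\in A_J]\le9T^{80}/m\qquad\text{for every fixed }a\in A_J. \tag{10}$$

Choose a hole $(a,b)$ with $b\in J$, and set

$$\nu(v):=\frac{\varphi_\sigma(a^{\mathsf T}v-b)}{\langle\varphi_\sigma(a^{\mathsf T}v-b)\rangle}.$$

This function does not depend on $\gamma$. It satisfies $\langle\nu\rangle=1$ and $0\le\nu\le1/(\sigma\lambda)=T^{40}$.

Suppose that $\|\gamma\|\le T$ and $a'\in A_J$, and choose a hole $(a',b')$ with $b'\in J$. Then $\|a'-a\|\le2\delta T\le\varepsilon/(2T)$, so Lemma 3 gives

$$\langle\nu\xi^2\rangle\le2\varepsilon^4T^5/\lambda=2\varepsilon^3T^{12}.$$

For $\theta:=T/\delta=T^4/\varepsilon$, we thus have $\theta^2\langle\nu\xi^2\rangle\le2\varepsilon T^{20}\le1$. Consequently,

$$|\langle\nu e^{\mathrm i\theta\xi}\rangle|\ge\langle\nu\cos(\theta\xi)\rangle\ge\tfrac12.$$

The constant $b'-b$ does not affect the modulus on the left. Therefore

$$\big|\langle u_ve^{\mathrm iT\gamma^{\mathsf T}v}\rangle\big|\ge\tfrac12,\qquad\text{where }u_v:=\nu(v)\,e^{\mathrm i\theta(c-1)a^{\mathsf T}v}.$$

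The numbers $u_v$ do not depend on $\gamma$. By Lemma 1 and Markov's inequality, the last event has probability at most $8T^{80}/m$. Adding the bound (3) for $\|\gamma\|>T$ proves (10).

Now let $a$ be random as well. The pair $(a,a')$ has the same distribution as

$$\big(\sqrt c\,\gamma_0+\sqrt{1-c}\,\gamma_1,\ \sqrt c\,\gamma_0+\sqrt{1-c}\,\gamma_2\big)$$

for independent standard Gaussian vectors $\gamma_0,\gamma_1,\gamma_2$. Given $\gamma_0$, the two components are independent and identically distributed. Jensen's inequality and (10) hence give

$$\Pr[a\in A_J]^2\le\Pr[a\in A_J,\ a'\in A_J]\le\Pr[a\in A_J]\cdot9T^{80}/m.$$

So $\Pr[a\in A_J]\le9T^{80}/m$. At most $9T^{24}$ intervals $J$ cover $[-2T^2,2T^2]$. With (5), the probability in question is at most $(81T^{104}+52T^{532})/m\le T^{533}/m$. □

## 4 The Lower Bound for Quadratic Lifts

We first show that few nonnegative functions cannot generate all squares, even approximately.

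**Proposition 2.** *Assume (2), and let $g_1,\dots,g_r:V\to[0,1]$. Suppose that, whenever $\|a\|\le T$ and $|b|\le2T^2$, there are $h_1,\dots,h_r\in[0,T^6]$ with*

$$\frac1N\sum_{v\in V}\Big|(a^{\mathsf T}v-b)^2-\sum_{j=1}^rh_jg_j(v)\Big|\le T^{-300}.$$

*Then $r\ge N/T^{575}$.*

*Proof.* We use the test function

$$w(z):=\varphi_\sigma(z)-\lambda-\frac{\varphi_\tau(z)}{\sigma\tau}.$$

It satisfies $w\le1/\sigma$ and $|w|\le T^{275}$. For $g:V\to[0,1]$, define

$$\Phi(g):=\mathbb E_a\int_{-2T^2}^{2T^2}\Big(\sum_{v\in V}g(v)\,w(a^{\mathsf T}v-b)\Big)_+db,$$

where $a$ is standard Gaussian and $(\cdot)_+$ denotes the positive part.

Let $g$ be the indicator function of a nonempty set $W$. If the inner sum is positive, then the average of $\varphi_\sigma(a^{\mathsf T}v-b)$ over $W$ exceeds $\lambda$, and that of $\varphi_\tau(a^{\mathsf T}v-b)$ is less than $\sigma\tau\cdot\sigma^{-1}=\tau$. Thus $(a,b)$ is a hole of $W$. The inner sum never exceeds $|W|/\sigma$, so Proposition 1 gives

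$$\Phi(g)\le4T^2\cdot\frac{|W|}\sigma\cdot\frac{T^{533}}{|W|}=4T^{546}. \tag{11}$$

Since $\Phi$ is convex and $\Phi(0)=0$, (11) holds for all $g:V\to[0,1]$.

Next, let $\|a\|\le T$ and $v\in V$, so that $|a^{\mathsf T}v|\le T^2$. As $b$ runs through $[-2T^2,2T^2]$, the number $z(v)=a^{\mathsf T}v-b$ runs through an interval that contains $[-T^2,T^2]$ and lies in $[-3T^2,3T^2]$. Estimating the three terms of $w$ separately, we find

$$\int_{-2T^2}^{2T^2}w(z(v))\,z(v)^2\,db\ge\frac{\sigma^2}2-36\lambda T^6-\frac\tau\sigma\ge\frac\varepsilon4. \tag{12}$$

On the other hand, the hypothesis gives, for each such $a$ and $b$,

$$\sum_{v\in V}w(z(v))\,z(v)^2\le NT^{-25}+T^6\sum_{j=1}^r\Big(\sum_{v\in V}g_j(v)\,w(z(v))\Big)_+.$$

Integrate over $b$, using (12) and $4T^{-23}\le\varepsilon/8$. Then take the expectation over the event $\|a\|\le T$, which has probability at least $1/2$. With (11), we obtain $N\varepsilon/16\le4rT^{552}$. Hence $r\ge N/(64T^{574})\ge N/T^{575}$. □

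We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $V$ be a set of $N\ge2$ points with spread $\Delta$ in a Euclidean space of any dimension, and put $K:=2\Delta\log_2N$. Then every polyhedron $P$ that is a $K^{-C}$-accurate relaxation of $Q(V)$ satisfies*

$$\operatorname{xc}(P)\ge N/K^C.$$

*In particular, $N/K^C\le\operatorname{xc}(Q(V))\le N$.*

*Proof.* Let $T:=\max\{1000,c_0\}\,\Delta\log_2N$. Scale $V$ to have minimum distance $1$, apply the Johnson–Lindenstrauss lemma, and translate one point to the origin. This affine map sends $V$ bijectively to a set $V'$ that satisfies (2). We identify functions on $V'$ with functions on $V$. Every affine function on $V'$ is then affine on $V$. Since $K\ge2$, we can fix an absolute constant $C$ such that $K^C\ge T^{900}$.

Take an extended formulation of $P$ of size $r$. For each $v\in V$, fix a feasible point $y_v$ of it that maps to $(v,vv^{\mathsf T})$. Let $g_j(v)$ be the slack of the $j$-th inequality at $y_v$. We scale each $g_j$ that is not identically zero to have maximum $1$, discard the others, and add $g_0:=1$.

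Let $z$ be one of the affine functions on $V'$ considered in Proposition 2. Then $z^2\le9T^4$ on $V'$. The function

$$F:=z^2+K^{-C}\max_{V'}z^2 \tag{13}$$

therefore satisfies $F\le T^5$ and $|F-z^2|\le T^{-301}$.

By (1), $F(v)$ is the value at $y_v$ of an affine function that is nonnegative on the extended formulation. Farkas' lemma gives $F=\sum_jh_jg_j$ with all $h_j\ge0$. Evaluating at a point where $g_j=1$ shows $h_j\le T^5$. Proposition 2 now yields $2r\ge r+1\ge N/T^{575}$, and so $r\ge N/K^C$. □

**Corollary 4.** *For every $d\ge2$ and every $V\subseteq\{0,1\}^d$ with $|V|\ge2$,*

$$|V|/d^{3C}\le\operatorname{xc}(Q(V))\le|V|.$$

*The lower bound holds for every polyhedral relaxation of $Q(V)$ that implies $X\succeq xx^{\mathsf T}$.*

*Proof.* We have $\Delta\le\sqrt d$ and $\log_2|V|\le d$, so $K\le d^3$. □

Thus, with all pairwise products present and up to polynomial factors, the extension complexity is $n!$ for quadratic assignment, $n^{n-2}$ for quadratic spanning trees in the complete graph, and $2^d$ for $P^d_{\mathrm{BQP}}$. For each individual knapsack, matroid or matching instance, it is the number of feasible solutions.

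The bound persists if linear inequalities are replaced by small semidefinite constraints. The case $k=2$ below covers second-order cone formulations, after splitting the cones into three-dimensional ones.

**Theorem 5.** *Let $V$, $K$ and $C$ be as in Theorem 3 and its proof. Let $P$ be a $K^{-C}$-accurate relaxation of $Q(V)$ that is an affine image of*

$$E=\{y:B_j(y)\succeq0\text{ for }j=1,\dots,r\},\qquad r\ge1,$$

*where each $B_j$ is an affine map into the symmetric matrices of order at most $k$. Then $r\ge N/K^{Ck}$.*

*Proof.* We keep $T$, the points $y_v$, and the functions $F$ from (13). We may assume $r\le N$ and $k\le T$, since the claim is trivial otherwise.

We begin with the conic factorization argument of [9]. Restrict to the affine hull of $E$, and compress each $B_j$ to its range at a relative interior point of $E$. The resulting description of $E$ satisfies Slater's condition. By semidefinite duality,

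$$F(v)=h_0+\sum_j\operatorname{tr}\big(A_jB_j(y_v)\big)$$

with $h_0\ge0$ and $A_j\succeq0$. Decomposing $A_j$, we see that block $j$ contributes at most $k$ terms of the form $q_{j,u}(v):=u^{\mathsf T}B_j(y_v)u$. Each vector $u$ that occurs lies in

$$U_j:=\{u:q_{j,u}\le T^5\text{ on }V\}.$$

We discretize $U_j$ with respect to the seminorm $|u|_j:=(\frac1N\sum_vq_{j,u}(v))^{1/2}$. Let $\eta:=T^{-306}$. For each $R\in\{T^3,T^3/2,T^3/4,\dots\}$ with $R\ge\eta/N$, choose a maximal $(\eta R/2)$-separated subset of the shell $\{u\in U_j:R/2<|u|_j\le R\}$. There are at most $T^2$ shells. By comparing volumes, each chosen subset has at most $(1+4/\eta)^k$ elements. So at most $T^{309k}$ vectors are chosen for block $j$, independently of $F$.

Now modify the representation of $F$. If a vector $u$ lies in no shell, then $|u|_j\le\eta/N$, and we delete its term. The deleted terms have total mean at most $rk\eta^2/N^2\le\eta$. Every other $u$ is replaced by a chosen vector $u'$ with $|u-u'|_j\le\eta|u|_j$. By the Cauchy–Schwarz inequality,

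$$\frac1N\sum_v|q_{j,u}(v)-q_{j,u'}(v)|\le|u-u'|_j\,|u+u'|_j\le3\eta|u|_j^2.$$

The numbers $|u|_j^2$ sum to at most $T^5$. The modified function thus differs from $z^2$ by at most $4\eta T^5+T^{-301}\le T^{-300}$ in the mean.

It is a combination of the constant $1$ and of the $[0,1]$-valued functions $T^{-5}q_{j,u'}$, with coefficients in $[0,kT^5]\subseteq[0,T^6]$. Proposition 2 gives $rT^{309k}+1\ge N/T^{575}$. Hence $r\ge N/T^{900k}\ge N/K^{Ck}$. □

**Remark 6.** *Neither kind of loss can be avoided. The set $V=\{1,\dots,N\}\subset\mathbb R$ has spread $N-1$ and $\operatorname{xc}(Q(V))=O(\log N)$ [1], so a power of $\Delta$ is needed. The set $V=\{(\pi(1),\dots,\pi(n)):\pi\in\Pi_n\}$ has $N=K^{\Theta(n)}$, while $X\succeq xx^{\mathsf T}$ is a single block of order $n+1$. So the exponent in Theorem 5 must grow linearly with $k$.*

## 5 Extended Formulations of Ordering Polytopes

We return to the two questions from the introduction.

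**Theorem 7.** *For $n\ge3$, we have $n!/n^{O(1)}\le\operatorname{xc}(P^n_{\mathrm{QLO}})\le n!$. The lower bound holds for every polyhedral relaxation of $P^n_{\mathrm{QLO}}$ that implies $X\succeq xx^{\mathsf T}$. A relaxation that implies this constraint and is formulated with semidefinite blocks of order at most $k$ needs $n!/n^{O(k)}$ blocks.*

*Proof.* Apply Corollary 4 and Theorem 5 to the $n!$ vectors $x(\pi)\in\{0,1\}^{\binom n2}$. □

This also limits the approach of describing $P^\ell_{\mathrm{QLO}}$ for small $\ell$ and imposing the description on all $\ell$-subsets of $[n]$, where $4\le\ell\le n$. For $\ell\ge6$, the resulting relaxation satisfies all inequalities listed in [18]. Introducing one nonnegative variable per ordering of each subset gives it an extended formulation of size $\binom n\ell\,\ell!=n!/(n-\ell)!$. By Theorem 7, it can imply $X\succeq xx^{\mathsf T}$ only if $\ell\ge n-O(\log n/\log\log n)$.

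Factorial size is already needed for a much narrower class of objectives. The weighted minimum 2-sum problem is linear optimization over

$$P^n_{\mathrm{2S}}:=\operatorname{conv}\big\{\big((\pi(i)-\pi(j))^2\big)_{i<j}:\pi\in\Pi_n\big\}.$$

**Theorem 8.** *For $n\ge3$, we have $n!/n^{O(1)}\le\operatorname{xc}(P^n_{\mathrm{2S}})\le n!$.*

*Proof.* Put $u_i:=\pi(i)-\frac{n+1}2$. Let $D$ be the matrix with entries $(u_i-u_j)^2$, and let $Z$ be the orthogonal projection onto the vectors with coordinate sum zero. Since $Zu=u$, we have $uu^{\mathsf T}=-\frac12ZDZ$. So $P^n_{\mathrm{2S}}$ maps linearly onto the convex hull of the matrices $uu^{\mathsf T}$.

Consider the face of this hull on which $u_n^2$ is maximal. Reversing $\pi$ replaces $u$ by $-u$, so the face is spanned by the permutations with $\pi(n)=n$. For these, $u_iu_n=\frac{n-1}2u_i$. The face therefore maps linearly onto $Q(V)$, where $V$ consists of the $(n-1)!$ vectors $(u_1,\dots,u_{n-1})$. This set has spread at most $n^{3/2}$, and Theorem 3 gives the lower bound. The upper bound follows by counting vertices. □

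No lower bound for Boolean quadric polytopes could give Theorem 8 by way of faces and projections. If $P^d_{\mathrm{BQP}}$ is an affine image of a face of $P^n_{\mathrm{2S}}$, then comparing dimensions gives $d\le n-1$. Such a reduction yields at most $2^{n-1}$.

Next, we drop the $I_4$-variables. The contrast with Theorem 7 is an unconditional polyhedral counterpart of a result of Kim and Gonçalves [12]. They showed that ordering constraints on three elements can be optimized in time $2^nn^{O(1)}$, whereas constraints on four elements admit no $2^{o(n\log n)}$ algorithm under the exponential time hypothesis.

**Theorem 9.** *For $n\ge3$, we have $2^n/n^{O(1)}\le\operatorname{xc}(P^n_{\mathrm B})\le n2^{n-1}$.*

*Proof.* Every subset of $[n-1]$ is the set of predecessors of $n$ in some ordering. Projecting onto the variables $x_{in}$ and their products, which are $I_3$-variables, hence gives $Q(\{0,1\}^{n-1})$. Corollary 4 yields the lower bound.

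For the upper bound, we use the network that is used for $P^n_{\mathrm{LO}}$ in [4]. Its nodes are the subsets of $[n]$, and its $n2^{n-1}$ arcs are the pairs $(S,S\cup\{j\})$ with $j\notin S$. The polytope of unit flows from $\emptyset$ to $[n]$ needs one inequality per arc. Its vertices are the paths from $\emptyset$ to $[n]$, which correspond to the permutations.

A path uses the arc $(S,S\cup\{j\})$ exactly if $S$ is the set of predecessors of $j$. This set determines every ordering variable with index $j$, and every product of two of them. Each coordinate of $P^n_{\mathrm B}$ is therefore a sum of arc variables. □

Finally, we drop all products and show that the flow formulation is still optimal up to a subexponential factor.

**Theorem 10.** *We have $2^{n-O(\sqrt{n\log n})}\le\operatorname{xc}(P^n_{\mathrm{LO}})\le n2^{n-1}$.*

*Proof.* The upper bound is from [4] and also follows from Theorem 9. For the lower bound, let $n$ be large, and put $m:=2\lceil\sqrt{n\log_2n}\,\rceil$ and $\ell:=\lfloor n/m\rfloor-2$. Among the $n$ elements, designate $2m-1$ *markers* and $m\ell$ *items* $(p,t)\in[m]\times[\ell]$. We say that a function of the permutation is *affine on a face* if it agrees with an affine function at the vertices of that face.

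First pass to the face on which the markers appear in a fixed order. They divide the ordering into $2m$ consecutive slots. The indicator that an item lies in a given slot is affine on this face: it is the indicator of following the slot's left marker minus the indicator of following its right marker. For the two outer slots, the missing indicators are read as $1$ and $0$, respectively. These slot indicators are nonnegative. Setting suitable ones to zero gives a face $\mathcal F$ on which each item $(p,t)$ lies in slot $p$ or in slot $m+p$.

Let $u_{pt}\in\{0,1\}$ indicate the second alternative. It is affine on $\mathcal F$, and all $u\in\{0,1\}^{m\times\ell}$ occur. For $p<q$, the relevant slots are ordered as $p<q<m+p<m+q$. Thus $(q,t')$ precedes $(p,t)$ exactly if $u_{pt}(1-u_{qt'})=1$. It follows that every product $u_{pt}u_{qt'}$ with $p\ne q$ is affine on $\mathcal F$.

Since also $u_{pt}^2=u_{pt}$, the nonnegative function

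$$\sum_{t=1}^{\ell}\Big(\sum_{p=1}^mu_{pt}-\frac m2\Big)^2$$

is affine on $\mathcal F$. Its zeros define a face $\mathcal F'$. At the vertices of $\mathcal F'$,

$$u_{pt}u_{pt'}=\frac m2\,u_{pt}-\sum_{q\ne p}u_{pt}u_{qt'},$$

so the remaining products are affine on $\mathcal F'$ as well.

Hence $\mathcal F'$ maps affinely onto $Q(V)$, where $V$ is the set of 0/1 matrices of format $m\times\ell$ whose column sums all equal $m/2$. We have

$$\log_2|V|=\ell\log_2\binom m{m/2}\ge m\ell-\ell\log_2(m+1)\ge n-O(\sqrt{n\log n}).$$

Corollary 4 completes the proof. □

## 6 Conclusion

For any set of 0/1 vectors, the vertex description of the quadratic lift is a smallest linear extended formulation up to a factor polynomial in the number of variables. The same lower bound holds for linear relaxations that only imply the basic semidefinite constraint. For ordering problems, the extension complexity is $2^{n\pm o(n)}$ both without products and with the $I_3$-variables. It rises to $n!$, up to a polynomial factor, when all $I_4$-variables are added.

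These bounds concern formulations that serve all objectives at once, and our exponent $C$ is far too large to make them meaningful for small instances. We do not know whether $\operatorname{xc}(P^n_{\mathrm{QLO}})=n!$ holds exactly. We also leave open whether Corollary 4 has an analogue for exact semidefinite formulations with blocks of unrestricted order. That would require valid inequalities other than the squares used here.
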